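# A short proof of strong convergence for an accelerated viscosity forward-backward algorithm with linesearch

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we study the minimization of a sum of two convex functions in a Hilbert space, where one function has a uniformly continuous gradient, the other is proper and lower semi-continuous, and a minimizer exists. Suantai, Jailoka and Hanjing [J. Inequal. Appl. 2021:42, 2021] proved that an inertial viscosity forward-backward algorithm with a linesearch converges strongly if its stepsizes are bounded away from zero and its viscosity and inertial parameters satisfy standard control conditions. We give a short proof of their theorem. An elementary inequality for the objective function reduces the analysis to one linear recursion, so that no subsequence of the iterates, no auxiliary lemma on real sequences, and no closedness property of the subdifferential is needed. With one further estimate, we show that the lower bound on the stepsizes can be deleted while the other hypotheses are kept. An example shows that this bound can fail.

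**MSC:** 65K05; 90C25; 90C30

**Keywords:** Convex minimization problems; Forward-backward splitting; Linesearch; Viscosity approximation; Objective gap; Strong convergence

## 1 Introduction

Many models in signal recovery and regression ask for a minimizer of a smooth convex loss plus a nonsmooth convex penalty. In a real Hilbert space $\mathcal X$, the problem reads

$$\underset{x\in\mathcal X}{\operatorname{minimize}}\ \mathbf h(x):=h_1(x)+h_2(x).\tag{1}$$

Throughout the paper, the solution set $\Gamma$ of (1) is assumed to be nonempty, and the following hypotheses are in force:

(AI) $h_1:\mathcal X\to\mathbb R$ is convex and differentiable, with $\nabla h_1$ uniformly continuous on $\mathcal X$;

(AII) $h_2:\mathcal X\to\mathbb R\cup\{\infty\}$ is proper, convex, and lower semi-continuous.

The *forward-backward splitting* algorithm [5, 8] iterates the operator

$$FB_\alpha:=\operatorname{prox}_{\alpha h_2}(I_d-\alpha\nabla h_1),\qquad\alpha>0.$$

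Its classical stepsize rule requires a Lipschitz constant of $\nabla h_1$. In 2016, Cruz and Nghia [6] avoided this requirement by means of a linesearch; see also Salzo [12]. In 2019, Kankam et al. [7] designed a linesearch for two consecutive forward-backward steps. These algorithms converge weakly, and the *viscosity approximation* method [10, 18] is a standard way to obtain convergence in norm.

In 2021, Suantai, Jailoka and Hanjing [14] combined an inertial step, two forward-backward steps with a new linesearch, and a viscosity step. They proved strong convergence in [14, Theorem 3.2]. Their proof uses the lemma of Saejung and Yotkaew [11], which builds on an argument of Maingé [9]. Along the subsequences singled out by that lemma, one shows that several residuals vanish, extracts a weak cluster point, and identifies it through the closedness of the graph of $\partial\mathbf h$. The identification uses a positive lower bound on the stepsizes, which is verified in [14] when $\nabla h_1$ is Lipschitz continuous.

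The technique closest to ours appears in a 2026 paper of Sulaver [15], on viscosity iterations for equilibrium resolvents with prescribed parameters and no inertia. For convex potentials, Sulaver keeps the objective gap in the recursion and identifies cluster points by weak lower semi-continuity. That proof still passes through a subsequence criterion [15, Lemma 2.2], which is then checked along weakly convergent subsequences of the iterates. Keeping a descent term in such a recursion is also familiar from split fixed point problems [16]. Weighing the objective gap against a vanishing parameter goes back at least to Cabot [4] and Solodov [13] in hierarchical minimization.

**Question:** Can the theorem of [14] be proved by a direct estimate, without studying subsequences of the iterates, and is its stepsize condition needed?

In this work, we give such a proof and show that the stepsize condition is not needed. The idea is as follows. The forward-backward steps decrease the squared distance to a solution by a multiple of the objective gap. The only troublesome term of the viscosity step is, up to an arbitrarily small error, at most a *vanishing* multiple of the same gap. Hence the first term absorbs the second at every sufficiently late iteration.

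The paper is arranged as follows. Sect. 2 recalls the textbook facts we use and proves the inequality behind this absorption. In Sect. 3, we state the algorithm and prove the theorem of [14]; the whole proof consists of Lemma 2.2, Lemma 3.1, and the proof of Theorem 3.2. We then remove the stepsize condition. Sect. 4 gives an example in which that condition fails.

## 2 Basic definitions and lemmas

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $\mathcal X$, $I_d$ for the identity, and $\mathbb N$ for the positive integers. The facts recalled before Lemma 2.2 can be found in [2].

The set $\Gamma$ is closed and convex. The metric projection $P_\Gamma$ is nonexpansive, and for $p\in\Gamma$,

$$p=P_\Gamma x\iff\langle x-p,q-p\rangle\le0,\quad\forall q\in\Gamma.\tag{2}$$

A map $f:\mathcal X\to\mathcal X$ is a *contraction* with coefficient $\eta\in(0,1)$ if $\|f(x)-f(y)\|\le\eta\|x-y\|$ for all $x,y$. In that case, Banach's principle gives a unique $p^*\in\Gamma$ with $p^*=P_\Gamma f(p^*)$.

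The *subdifferential* $\partial h_2(z)$ is the set of all $s\in\mathcal X$ such that $h_2(z)+\langle s,y-z\rangle\le h_2(y)$ for every $y$. The *proximity operator* $\operatorname{prox}_{\alpha h_2}:\mathcal X\to\operatorname{dom}h_2$ is nonexpansive and is characterized by

$$z=\operatorname{prox}_{\alpha h_2}(x)\iff\frac{x-z}{\alpha}\in\partial h_2(z).\tag{3}$$

Since $h_1$ is convex,

$$h_1(x)-h_1(y)\le\langle\nabla h_1(x),x-y\rangle,\quad\forall x,y\in\mathcal X.\tag{4}$$

We define the *objective gap* by

$$g(x):=\mathbf h(x)-\min\mathbf h\in[0,\infty].$$

It is convex and lower semi-continuous, and it vanishes exactly on $\Gamma$.

Weak compactness enters our proof only through the usual existence theorem for minimizers.

**Lemma 2.1** ([2, Chap. 11]) *A lower semi-continuous convex function $\mathcal X\to\mathbb R\cup\{\infty\}$ attains its infimum on every nonempty bounded closed convex subset of $\mathcal X$.*

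The next inequality concerns the objective function alone. The supremum of $\langle v,y-p\rangle-Cg(y)$, which it controls on a ball, is familiar in conjugate form from penalty methods [1].

**Lemma 2.2** *Let $p\in\Gamma$ and $v\in\mathcal X$ satisfy $\langle v,q-p\rangle\le0$ for all $q\in\Gamma$. For all $R,\varepsilon>0$, there is $C>0$ such that*

$$\langle v,y-p\rangle\le\varepsilon+Cg(y)\quad\text{whenever }\|y-p\|\le R.$$

*Proof* We only need to consider $y$ in the set

$$K:=\{y\in\mathcal X:\|y-p\|\le R,\ \langle v,y-p\rangle\ge\varepsilon\}.$$

This set is bounded, closed, convex, and disjoint from $\Gamma$. By Lemma 2.1, there is a real number $c>0$ with $g\ge c$ on $K$. Since $\langle v,y-p\rangle\le R\|v\|$ on $K$, any $C>R\|v\|/c$ works. □

## 3 Method and convergence result

In this section, we first recall the linesearch and the algorithm of [14], under the names they have there.

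**Linesearch C** Given $x\in\mathcal X$, $\sigma>0$, $\theta\in(0,1)$, and $\delta>0$, return the first $\alpha$ in the list $\sigma,\sigma\theta,\sigma\theta^2,\dots$ for which the points $z=FB_\alpha(x)$ and $y=FB_\alpha(z)$ satisfy

$$\alpha\bigl(\|\nabla h_1(y)-\nabla h_1(z)\|+\|\nabla h_1(z)-\nabla h_1(x)\|\bigr)\le2\delta\bigl(\|y-z\|+\|z-x\|\bigr).\tag{5}$$

The search stops after finitely many trials; a proof is included in Remark 3.5.

**Method 5** Choose $x_0=x_1\in\mathcal X$, $\sigma>0$, $\delta\in(0,1/8)$, $\theta\in(0,1)$, and a contraction $f$ with coefficient $\eta\in(0,1)$. Choose also $\gamma_k\in(0,1]$, $\tau_k>0$, and a bounded sequence $\mu_k\ge0$. For $k\ge1$, perform the following steps.

**Step 1** (inertial step). Let $\beta_k=\min\{\mu_k,\tau_k/\|x_k-x_{k-1}\|\}$ if $x_k\ne x_{k-1}$, and $\beta_k=\mu_k$ otherwise. Put

$$w_k=x_k+\beta_k(x_k-x_{k-1}).\tag{6}$$

**Step 2** (forward-backward steps). With $\alpha_k:=$ Linesearch C$(w_k,\sigma,\theta,\delta)$, put

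$$z_k=FB_{\alpha_k}(w_k),\qquad y_k=FB_{\alpha_k}(z_k).\tag{7}$$

**Step 3** (viscosity step). Put

$$x_{k+1}=\gamma_kf(x_k)+(1-\gamma_k)y_k.\tag{8}$$

The bound $\gamma_k\le1$ is used tacitly in the proof of [14, Theorem 3.2(i)], and that assertion needs it. Indeed, for $\mathcal X=\mathbb R$, $h_1=h_2=0$, $f=0$, $x_1=1$, and $\gamma_1=3$, we get $x_2=-2$, which violates it at $p=0$.

We begin with a descent estimate of the standard type [3, 6]. It is the only part of [14, Lemma 3.1] that we need, and it has a short direct proof.

**Lemma 3.1** *In Method 5, for all $p\in\Gamma$ and $k\in\mathbb N$,*

$$\|y_k-p\|^2+2\alpha_kg(y_k)\le\|w_k-p\|^2.$$

*Proof* Let $u\in\mathcal X$, $\alpha>0$, and $u^+=FB_\alpha(u)$. By (3) and (4),

$$\begin{aligned}
h_2(u^+)-h_2(p)&\le\langle\alpha^{-1}(u-u^+)-\nabla h_1(u),u^+-p\rangle,\\
h_1(u)-h_1(p)&\le\langle\nabla h_1(u),u-p\rangle,\\
h_1(u^+)-h_1(u)&\le\langle\nabla h_1(u^+),u^+-u\rangle.
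\end{aligned}$$

Their sum is

$$g(u^+)\le\alpha^{-1}\langle u-u^+,u^+-p\rangle+\langle\nabla h_1(u^+)-\nabla h_1(u),u^+-u\rangle.\tag{9}$$

Since $2\langle u-u^+,u^+-p\rangle=\|u-p\|^2-\|u^+-u\|^2-\|u^+-p\|^2$, it follows that

$$\|u^+-p\|^2+2\alpha g(u^+)\le\|u-p\|^2-\|u^+-u\|^2+2\alpha\|\nabla h_1(u^+)-\nabla h_1(u)\|\,\|u^+-u\|.$$

Take $\alpha=\alpha_k$, add the cases $u=w_k$ and $u=z_k$, and put $d:=\max\{\|z_k-w_k\|,\|y_k-z_k\|\}$. By (5), the two gradient terms contribute at most $2d\cdot2\delta\cdot2d=8\delta d^2$. As $g(z_k)\ge0$ and $\delta<1/8$, we get

$$\|y_k-p\|^2+2\alpha_kg(y_k)\le\|w_k-p\|^2-d^2+8\delta d^2\le\|w_k-p\|^2.\qquad\square$$

We can now prove the main theorem of [14].

**Theorem 3.2** *Let $\{x_k\}$ be generated by Method 5.*

(i) *For all $p\in\Gamma$ and $k\in\mathbb N$,*

$$\|x_{k+1}-p\|\le\max\left\{\|x_k-p\|,\ \frac{\frac{\beta_k}{\gamma_k}\|x_k-x_{k-1}\|+\|f(p)-p\|}{1-\eta}\right\}.$$

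(ii) *Suppose that*

- (Ci) $\inf_k\alpha_k>0$;
- (Cii) $\gamma_k\in(0,1)$, $\gamma_k\to0$, *and* $\sum_{k=1}^\infty\gamma_k=\infty$;
- (Ciii) $\tau_k/\gamma_k\to0$.

*Then $\{x_k\}$ converges strongly to the point $p^*\in\Gamma$ with $p^*=P_\Gamma f(p^*)$.*

*Proof* For $p\in\Gamma$, write

$$v:=f(p)-p,\qquad r_k:=\|x_k-p\|,\qquad e_k:=\beta_k\|x_k-x_{k-1}\|\le\tau_k,\qquad\xi_k:=(1-\eta)\gamma_k.$$

(i) Lemma 3.1, (6), and the contraction property give

$$\|y_k-p\|\le\|w_k-p\|\le r_k+e_k,\qquad\|f(x_k)-p\|\le\eta r_k+\|v\|.\tag{10}$$

Hence, by (8),

$$r_{k+1}\le(1-\xi_k)r_k+\xi_k\,\frac{e_k/\gamma_k+\|v\|}{1-\eta}.$$

The right-hand side is a convex combination of the two numbers in (i), which proves (i).

(ii) Take $p=p^*$. By (Ciii), $e_k/\gamma_k\to0$, so (i) and induction show that $\{r_k\}$ is bounded. Choose $R>\|v\|+\sup_k(r_k+e_k)$. Then $R$ bounds every quantity in (10).

Fix $\varepsilon>0$. By (2), Lemma 2.2 applies to $p$ and $v$. Dividing its constant by $\inf_k\alpha_k$, we obtain $C>0$ such that

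$$\langle v,y_k-p\rangle\le\varepsilon+C\alpha_kg(y_k),\quad\forall k\in\mathbb N.\tag{11}$$

For all large $k$ we have $C\gamma_k\le1$, and then (11), Lemma 3.1, and (10) yield

$$\|y_k-p\|^2+2\gamma_k\langle v,y_k-p\rangle\le\|w_k-p\|^2+2\gamma_k\varepsilon\le r_k^2+2Re_k+2\gamma_k\varepsilon.\tag{12}$$

We now use $\|s\|^2\le\|s-\gamma_kv\|^2+2\gamma_k\langle v,s\rangle$ with

$$s=x_{k+1}-p=(1-\gamma_k)(y_k-p)+\gamma_k(f(x_k)-p).$$

By the convexity of $\|\cdot\|^2$ and (12), for all large $k$,

$$\begin{aligned}
r_{k+1}^2&\le\|(1-\gamma_k)(y_k-p)+\gamma_k(f(x_k)-f(p))\|^2+2\gamma_k\langle v,x_{k+1}-p\rangle\\
&\le(1-\gamma_k)\bigl[\|y_k-p\|^2+2\gamma_k\langle v,y_k-p\rangle\bigr]+\gamma_k\eta r_k^2+2\gamma_k^2R^2\\
&\le(1-\xi_k)r_k^2+2\gamma_k\bigl(\varepsilon+Re_k/\gamma_k+R^2\gamma_k\bigr).
\end{aligned}$$

The last term is eventually at most $3\gamma_k\varepsilon=\xi_k\varepsilon'$, where $\varepsilon':=3\varepsilon/(1-\eta)$. Thus there is $N$ such that

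$$r_{k+1}^2-\varepsilon'\le(1-\xi_k)(r_k^2-\varepsilon'),\quad\forall k\ge N.$$

Since $\xi_k\in(0,1)$ and $\sum_k\xi_k=\infty$, we have $\prod_{k\ge N}(1-\xi_k)=0$. Therefore $\limsup_kr_k^2\le\varepsilon'$. As $\varepsilon$ is arbitrary, $x_k\to p^*$. □

This completes the proof of the theorem of [14]. The argument did not use the uniform continuity of $\nabla h_1$, and it used (Ci) only to obtain (11). We next show that uniform continuity gives (11) without (Ci), because the linesearch returns a small stepsize only when the gap is already small. As in [6, 12], we examine the last rejected trial.

**Proposition 3.3** *Suppose that the sequence $\{w_k\}$ of Method 5 is bounded. For every $\varepsilon>0$, there is $a>0$ such that $g(y_k)\le\varepsilon$ whenever $\alpha_k<a$.*

*Proof* We first claim that for every $\lambda>0$ there is $\bar\alpha>0$ such that, for all $x\in\mathcal X$,

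$$0<\alpha\le\bar\alpha\ \text{ and (5) fails}\quad\Longrightarrow\quad\|FB_\alpha(x)-x\|\le\lambda\alpha.\tag{13}$$

By (AI), there is $\rho>0$ such that $\|\nabla h_1(u)-\nabla h_1(u')\|\le\delta\lambda/2$ whenever $\|u-u'\|\le\rho$. Any segment $[u,u']$ splits into at most $1+\|u-u'\|/\rho$ pieces of length at most $\rho$. With $L:=\delta\lambda/(2\rho)$, this gives

$$\|\nabla h_1(u)-\nabla h_1(u')\|\le\delta\lambda/2+L\|u-u'\|,\quad\forall u,u'\in\mathcal X.$$

Put $\bar\alpha:=\delta/L$ and, in the notation of (5), $\ell:=\|y-z\|+\|z-x\|$. If $\alpha\le\bar\alpha$ and (5) fails, then

$$2\delta\ell<\alpha(\delta\lambda+L\ell)\le\delta\lambda\alpha+\delta\ell.$$

So $\ell<\lambda\alpha$, which proves (13).

Now fix $p\in\Gamma$ and $R>\sup_k\|w_k-p\|$. Apply the claim with $\lambda:=\theta\varepsilon/(6R)$, and set $a:=\min\{\sigma,\theta\bar\alpha\}$. If $\alpha_k<a$, then the trial $\alpha_k/\theta$ was rejected at $w_k$. Hence $\hat z:=FB_{\alpha_k/\theta}(w_k)$ satisfies $\|\hat z-w_k\|\le\lambda\alpha_k/\theta$. By (3),

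$$\hat z=\operatorname{prox}_{\alpha_kh_2}\bigl(\hat z+\theta(w_k-\hat z)-\alpha_k\nabla h_1(w_k)\bigr).$$

Comparing this with (7) and using nonexpansiveness, we get $\|z_k-\hat z\|\le(1-\theta)\|w_k-\hat z\|$. Therefore $\|z_k-w_k\|\le2\lambda\alpha_k/\theta$.

Nonexpansiveness and (5) also give

$$\begin{aligned}
\|y_k-z_k\|&\le\|z_k-w_k\|+\alpha_k\|\nabla h_1(z_k)-\nabla h_1(w_k)\|\\
&\le\|z_k-w_k\|+\tfrac14\bigl(\|y_k-z_k\|+\|z_k-w_k\|\bigr).
\end{aligned}$$

Thus $\|y_k-z_k\|\le2\|z_k-w_k\|$, and so $\|y_k-w_k\|\le6\lambda\alpha_k/\theta=\varepsilon\alpha_k/R$. Finally, by Lemma 3.1,

$$2\alpha_kg(y_k)\le\|w_k-p\|^2-\|y_k-p\|^2\le2R\|w_k-y_k\|\le2\alpha_k\varepsilon.\qquad\square$$

**Corollary 3.4** *Under* (Cii) *and* (Ciii)*, the sequence $\{x_k\}$ of Method 5 converges strongly to $p^*=P_\Gamma f(p^*)$, whether or not* (Ci) *holds.*

*Proof* We keep the notation of the proof of Theorem 3.2(ii), where $R$ was obtained without (Ci). In particular, $\{w_k\}$ is bounded, and it suffices to establish (11).

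Let $C_0$ be the constant of Lemma 2.2 for $R$ and $\varepsilon/2$. Let $a$ be given by Proposition 3.3 for $\varepsilon/(2C_0)$. Then $g(y_k)\le\varepsilon/(2C_0)+\alpha_kg(y_k)/a$ for every $k$. Consequently,

$$\langle v,y_k-p\rangle\le\frac\varepsilon2+C_0g(y_k)\le\varepsilon+\frac{C_0}{a}\,\alpha_kg(y_k),$$

which is (11). □

*Remark 3.5* Implication (13), whose proof does not involve the iterates, also shows that Linesearch C stops at every $x\in\mathcal X$. Suppose that all trials $\alpha=\sigma\theta^m$ were rejected. Then $\|FB_\alpha(x)-x\|/\alpha\to0$ as $m\to\infty$, so (9) gives $g(FB_\alpha(x))\to0$. Lower semi-continuity yields $x\in\Gamma$, that is, $-\nabla h_1(x)\in\partial h_2(x)$. But then $FB_\alpha(x)=x$ and (5) holds, a contradiction.

## 4 An example with arbitrarily small stepsizes

In this section, we show that Corollary 3.4 covers cases in which (Ci) is false.

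*Example 4.1* Let $\mathcal X=\mathbb R$, $h_1(x)=\frac23|x|^{3/2}$, and $h_2=0$. Then $\Gamma=\{0\}$, and $h_1'(x)=\operatorname{sign}(x)\sqrt{|x|}$ is uniformly continuous. Run Method 5 with $f\equiv1$, $\mu_k=0$, and any parameters satisfying (Cii) and (Ciii). By Corollary 3.4, $w_k=x_k\to0$. Since $\alpha_k\le\sigma$, we also have

$$M_k:=\max\{|x_k|,|z_k|,|y_k|\}\to0.$$

If $x_k=0$, then $x_{k+1}=\gamma_k\ne0$, so $x_k\ne0$ for infinitely many $k$. For each such $k$, we have $z_k\ne x_k$ and

$$|h_1'(s)-h_1'(t)|\ge\frac{|s-t|}{2\sqrt{M_k}},\quad\forall s,t\in[-M_k,M_k].$$

Hence (5) forces $\alpha_k\le4\delta\sqrt{M_k}$ for these $k$, and $\inf_k\alpha_k=0$.

## 5 Conclusion

In this work, we have proved the strong convergence theorem of Suantai, Jailoka and Hanjing from a descent estimate, an elementary inequality for the objective gap, and a linear recursion. The proof requires no analysis of vanishing residuals or of cluster points of the iterates. It also isolates the single use of the lower bound on the stepsizes, which an estimate for the linesearch then removes. Thus, for a solvable problem satisfying (AI) and (AII), Method 5 converges strongly under (Cii) and (Ciii), two conditions that the user can arrange in advance.
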